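# A Curved Hummel-Seebeck Type Method for Variational Inclusions: Order 2N from One Value and N Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a Hummel-Seebeck type method for the inclusion $0\in\Phi(z)+F(z)$ in Banach spaces, where $F$ has a closed graph. An iteration uses one value of $\Phi$, $N$ values of $\Phi'$, and $N$ subproblems in which $\Phi$ is replaced by an affine map. Suppose that $\Phi+F$ is metrically subregular at a solution and that $\Phi^{(2N-1)}$ is locally Lipschitz. We prove that an inexact version, whose steps nearly minimize a penalized residual, is locally well defined and has order $2N$. The solution need not be isolated, and solvability of the subproblems is not assumed. For $N=2$ the order is four. Burnet, Jean-Alexis and Piétrus obtained order three for Lipschitz $\Phi''$ under semistability and a solvability assumption, and their theorem is recovered as a special case. We also show that no deterministic method without memory has order above $2N$ with the same evaluations.

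**Keywords:** Set-valued mapping, generalized equations, metric subregularity, semistability, Radau quadrature, optimal order.

## 1 Introduction

This paper is about the local solution of the variational inclusion

$$0\in\Phi(z)+F(z),\tag{1}$$

where $X,Y$ are Banach spaces, $\Phi:X\to Y$ is smooth and $F:X\rightrightarrows Y$ is set-valued. Systems of equations and inequalities, complementarity problems and optimality systems all have this form [2].

The basic method for (1) is the Josephy-Newton method. Bonnans [3] proved its quadratic convergence at semistable and hemistable solutions, and Izmailov and Solodov [4] treated its inexact form. To reach order three without second derivatives, Jean-Alexis [5] used the Hummel-Seebeck formula. Cabuzel and Piétrus [6] allowed $N$ values of $\Phi'$ on the segment $[z_k,z_{k+1}]$, and also obtained order three. Both works assume metric regularity. Under the same assumption, Roubal and Valdman [7] recently obtained order three from $\Phi,\Phi',\Phi''$ and two linearized subproblems. At nonisolated solutions, superlinear and quadratic rates have been derived from error bounds [8,9,10,11].

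Our starting point is the main theorem of Burnet, Jean-Alexis and Piétrus [1, Theorem 2] on the inexact Hummel-Seebeck method

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)(z_{k+1}-z_k)+\omega_k+F(z_{k+1}).\tag{2}$$

It assumes a semistable solution in $\mathbb R^n$, local solvability of (2), and suitably small $\omega_k$. It gives superquadratic convergence if $\Phi''$ is continuous, and cubic convergence if $\Phi''$ is Lipschitz. Semistability excludes nonisolated solutions, and (2) is implicit in $\Phi'$. More smoothness does not raise the order: for $\Phi(x)=x+x^3$, $F\equiv\{0\}$ and $\omega_k=0$, one finds $z_{k+1}\sim z_k^3/2$.

For equations, better orders are classical. Jarratt's method [12] has order four with one value and two derivatives, also in Banach spaces [13]. For a single equation in one unknown, Brent [14] reached order $2N$ with one value and $N$ derivatives by adapting quadrature nodes on the real line. In several variables, the successive approximations to the solution are not collinear. We deal with this by keeping the nodes fixed and bending the path of integration.

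Fix $N\ge1$. Let $0=s_1<\dots<s_N<1$ be the Radau nodes, whose quadrature rule on $[0,1]$ is exact up to degree $2N-2$ [17]. For $1\le j\le N$, let $a_{j1},\dots,a_{jj}$ be the weights of the interpolatory rule on $[0,1]$ with nodes $s_1,\dots,s_j$, and put

$$\ell_j(s)=\prod_{i=1}^j\frac{s-s_i}{1-s_i}.$$

An iteration from $z=z_k$ starts with $w_0=z$ and has $N$ stages. At stage $j$ the corrections $h_1,\dots,h_{j-1}$ are known. We evaluate $\Phi'$ at the single new point

$$y_j=z+\sum_{l<j}\ell_l(s_j)h_l$$

and form the operators $A_{jl}=\sum_{i=1}^j a_{ji}\ell_l'(s_i)\Phi'(y_i)$ for $l\le j$. These define the affine map

$$\Psi_j(w)=\Phi(z)+\sum_{l<j}A_{jl}h_l+A_{jj}(w-w_{j-1}).$$

We then choose a pair $(h_j,\omega_j)$ such that

$$0\in\Psi_j(w_j)+\omega_j+F(w_j),\qquad w_j=w_{j-1}+h_j.\tag{3}$$

Finally $z_{k+1}=w_N$. We call this the curved Hummel-Seebeck (cHS) method when all $\omega_j=0$, and the inexact (icHS) method in general.

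For $N=1$, cHS is the Josephy-Newton method. For $N=2$, $w_1$ is a Josephy-Newton iterate and the second stage is

$$0\in\Phi(z)+\tfrac12\big(\Phi'(z)+J\big)(w_1-z)+J(w_2-w_1)+F(w_2),$$

with $J=\frac32\Phi'\big(z+\frac23(w_1-z)\big)-\frac12\Phi'(z)$. If also $F\equiv\{0\}$, this is Jarratt's method.

When $\Phi^{(2N-1)}$ is locally Lipschitz, we prove existence of the iterates and order $2N$ in three situations:

- under metric regularity, with exact subproblems (Theorem 1);
- under metric subregularity alone, with a penalized choice of $(h_j,\omega_j)$ (Theorem 2, the main result);
- under semistability and a condition of hemistability type, with arbitrary local solutions of the subproblems (Theorem 3).

The first two results assume that $F$ has a closed graph. All three also give the corresponding lower orders for less smooth $\Phi$. To our knowledge, the order $2N$ from these evaluations is new for inclusions when $N\ge2$, and for systems of equations when $N\ge3$.

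Theorem 4 shows that $2N$ is the best order for deterministic methods without memory that use these evaluations. The restriction to one value of $\Phi$, as in [1,5,6], matters here: $N$ Josephy-Newton steps have order $2^N$, but use $N$ values.

Section 2 contains the definitions and basic estimates. Section 3 treats the exact method. Section 4 treats the inexact method and an application to nonlinear programming, and Section 5 proves optimality of the order.

We write $T=\Phi+F$, $S=T^{-1}(0)$ and $d(z)=\operatorname{dist}(z,S)$. The point $\bar z\in S$ is fixed, and $\mathbb B(z,r)$ denotes a closed ball.

## 2 Definitions and Background Material

**Definition 1** *A rule for choosing the pairs in (3) has* order $q$ *at $\bar z$ if there is $C>0$ such that every trajectory obeying the rule, with $z_0$ close enough to $\bar z$, converges to some $z^*\in S$ and satisfies*

$$\|z^*-z_0\|\le C\,d(z_0),\qquad \|z_{k+1}-z^*\|\le C\|z_k-z^*\|^q\quad(k\ge0).$$

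*The rule is* well defined *if, for such $z_0$, it can be obeyed at every stage, whatever admissible choices were made before.*

**Definition 2** *The map $T$ is* metrically subregular *at $\bar z$ if there are $c_1,c_2>0$ such that $d(z)\le c_2\|y\|$ whenever $z\in\mathbb B(\bar z,c_1)$ and $y\in T(z)$. The solution $\bar z$ is* semistable *if this holds with $\|z-\bar z\|$ in place of $d(z)$. The map $T$ is* metrically regular *at $\bar z$ if, for some $c_2>0$, $\operatorname{dist}(z,T^{-1}(y))\le c_2\operatorname{dist}(y,T(z))$ for all $(z,y)$ near $(\bar z,0)$.*

Each of the last two properties implies the first. Throughout, $q\in[2,2N]$ is written as $q=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. Our smoothness assumption is:

$(H_q)$ *Near $\bar z$, the map $\Phi$ is $m$ times Fréchet differentiable and $\Phi^{(m)}$ is Hölder continuous with exponent $\alpha$.*

It implies that $\Phi'$ has a Lipschitz constant $L$ near $\bar z$. We set

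$$p_j=j+1\quad(0\le j<N),\qquad p_N=2N,\qquad q_j=\min(p_j,q).$$

By the choice of the weights, the functional

$$\mathcal E_j(v)=v(1)-v(0)-\sum_{i=1}^j a_{ji}v'(s_i)$$

vanishes on polynomials of degree less than $p_j$. Taking $v=\ell_j$ gives $\sum_i a_{ji}\ell_j'(s_i)=1$. Thus $A_{jj}$ is an affine combination of $\Phi'(y_1),\dots,\Phi'(y_j)$ with fixed coefficients.

The next estimate is the source of the order $2N$.

**Proposition 1** *There is $c>0$, depending only on $N$ and $m$, with the following property. Let $h_1,\dots,h_j\in X$ be arbitrary with $\sigma=\max_l\|h_l\|\le1$, and let $\Phi$ be differentiable on $\mathbb B(z,c\sigma)$. Let $P(x)=P_0+\sum_{k=1}^mP_k[x-z,\dots,x-z]$, where $P_k$ is $k$-linear and $\|P_k\|\le M$. Then, for $w_j=z+h_1+\dots+h_j$,*

$$\|\Phi(w_j)-\Psi_j(w_j)\|\le cM\sum_{l=1}^j\|h_l\|^{p_j/l}+c\sigma\sup_{x\in\mathbb B(z,c\sigma)}\|\Phi'(x)-P'(x)\|.\tag{4}$$

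*In particular, under $(H_q)$ there is $C>0$ such that, for $z$ near $\bar z$ and small $\sigma$,*

$$\|\Phi(w_j)-\Psi_j(w_j)\|\le C\sum_{l=1}^j\big(\|h_l\|^{p_j/l}+\|h_l\|^q\big).\tag{5}$$

**Proof:** Consider the curve $\gamma(s)=z+\sum_{l=1}^j\ell_l(s)h_l$, which joins $\gamma(0)=z$ to $\gamma(1)=w_j$. Since $\ell_l(s_i)=0$ for $l\ge i$, we have $\gamma(s_i)=y_i$ for all $i\le j$. The chain rule therefore gives

$$\Phi(w_j)-\Psi_j(w_j)=\mathcal E_j(\Phi\circ\gamma)=\mathcal E_j(P\circ\gamma)+\mathcal E_j\big((\Phi-P)\circ\gamma\big).$$

On $[0,1]$, both $\|\gamma-z\|$ and $\|\gamma'\|$ are bounded by a constant multiple of $\sigma$. Also $\|\mathcal E_j(v)\|\le(1+\sum_i|a_{ji}|)\sup\|v'\|$. This bounds the last term as required in (4).

By multilinearity,

$$\mathcal E_j(P\circ\gamma)=\sum_{k=1}^m\ \sum_{1\le l_1,\dots,l_k\le j}\mathcal E_j(\ell_{l_1}\cdots\ell_{l_k})\,P_k[h_{l_1},\dots,h_{l_k}].$$

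The product $\ell_{l_1}\cdots\ell_{l_k}$ has degree $l_1+\dots+l_k$, so only terms with $l_1+\dots+l_k\ge p_j$ remain. Put $\rho=\max_l\|h_l\|^{1/l}\le1$. For each remaining term,

$$\|P_k[h_{l_1},\dots,h_{l_k}]\|\le M\rho^{l_1+\dots+l_k}\le M\rho^{p_j}.$$

This proves (4). For (5), take for $P$ the Taylor polynomial of degree $m$ of $\Phi$ at $z$. Its coefficients are bounded for $z$ near $\bar z$, and $\|\Phi'(x)-P'(x)\|=O(\|x-z\|^{q-1})$ uniformly. $\square$

From now on $z$ lies in a small neighborhood of $\bar z$, and $t=d(z)\le1$. This neighborhood and the constants in $O(\cdot)$ depend only on the problem, on $N$ and $q$, and on the constants in the hypotheses. Since there are $N$ stages, the neighborhood is reduced only finitely many times. We shall prove by induction the property

$$(I_j)\qquad \|h_l\|^{p_l/l}=O(t^{q_l})\quad(1\le l\le j),\qquad d(w_j)=O(t^{q_j}).$$

Note that $(I_0)$ holds because $q_0=1$.

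**Proposition 2** *Assume $(H_q)$, that $T$ is metrically subregular at $\bar z$, and that $S$ is closed near $\bar z$.*

(i) *If $(I_{j-1})$ holds, there is $u\in S$ such that*

$$\|u-w_{j-1}\|=O(t^{q_{j-1}}),\qquad \|\Phi(u)-\Psi_j(u)\|+\|u-w_{j-1}\|^{p_j/j}=O(t^{q_j}).\tag{6}$$

*Moreover, $\|u-\bar z\|+\|A_{jj}-\Phi'(\bar z)\|=O(\|z-\bar z\|)$.*

(ii) *If $(I_{j-1})$ holds and $(h_j,\omega_j)$ satisfies (3) and*

$$\|\omega_j\|+\|h_j\|^{p_j/j}=O(t^{q_j}),\tag{7}$$

*then $(I_j)$ holds. The bound on $h_j$ in (7) holds whenever $\|h_j\|=O(t^{q_{j-1}})$.*

(iii) *A rule which ensures $(I_N)$ for all $z$ near $\bar z$ has order $q$. Its iterates stay in any prescribed neighborhood of $\bar z$ if $z_0$ is close enough to $\bar z$.*

**Proof:** We begin with two observations. First, $q_{j-1}p_j/j=\min(p_j,qp_j/j)\ge q_j$. Hence $\|h\|=O(t^{q_{j-1}})$ implies $\|h\|^{p_j/j}=O(t^{q_j})$.

Second, assume $(I_{j-1})$ and let $h_j$ be any vector with $\|h_j\|^{p_j/j}=O(t^{q_j})$. For $1\le l\le j$ we have $p_l/l\le2\le q_l$, so $\|h_l\|=O(t)$. We also have $\|h_l\|^{p_j/l}=O(t^{q_lp_j/p_l})$, where $q_lp_j/p_l=\min(p_j,qp_j/p_l)\ge q_j$. Thus (5) gives

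$$\|\Phi(w_{j-1}+h_j)-\Psi_j(w_{j-1}+h_j)\|=O(t^{q_j}).\tag{8}$$

(i) Choose $u\in S$ with $\|u-w_{j-1}\|\le2d(w_{j-1})$. The two observations, applied to $u-w_{j-1}$, give (6). The points $u,y_1,\dots,y_j$ lie within $O(t)$ of $z$, and $t\le\|z-\bar z\|$. Since $A_{jj}$ is an affine combination of the $\Phi'(y_i)$, the last assertion follows.

(ii) By (3), $\Phi(w_j)-\Psi_j(w_j)-\omega_j\in T(w_j)$, and $\|w_j-z\|=O(t)$. Metric subregularity, (7) and (8) give $d(w_j)=O(t^{q_j})$.

(iii) Property $(I_N)$ provides $C,r>0$ such that

$$\|w_N-z\|\le Cd(z),\qquad d(w_N)\le Cd(z)^q\qquad(z\in\mathbb B(\bar z,r)).$$

We conclude by the usual argument for nonisolated solutions [8]. Reduce $r$ so that $Cr^{q-1}\le\frac12$ and $S\cap\mathbb B(\bar z,2r)$ is closed. If $\|z_0-\bar z\|\le r/(1+2C)$, induction gives

$$d(z_{k+1})\le\tfrac12d(z_k),\qquad\|z_k-z_0\|\le2Cd(z_0),\qquad z_k\in\mathbb B(\bar z,r).$$

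The steps are summable, so $(z_k)$ converges to some $z^*\in S$, with $\|z_k-z^*\|\le2Cd(z_k)$ for every $k$. Hence

$$\|z_{k+1}-z^*\|\le2C^2d(z_k)^q\le2C^2\|z_k-z^*\|^q.\qquad\square$$

The set $S$ is closed near $\bar z$ if $F$ has a closed graph, and also if $\bar z$ is semistable.

## 3 Convergence Analysis for the cHS Method

We first work under metric regularity, the setting of [5,6,7]. We need the following perturbation theorem [2, Theorem 5G.3]; see also [7, Theorem 2.1].

*If $T$ has a locally closed graph and is metrically regular at $\bar z$, there are $\kappa,\mu>0$ such that for each small $a>0$ there is $b>0$ with the following property. Let $g:X\to Y$ be $\mu$-Lipschitz on $\mathbb B(\bar z,2a)$ with $\|g(\bar z)\|\le b$. If $y\in(g+T)(u)$, $\|u-\bar z\|\le a$ and $\|y\|\le b$, then $g+T$ has a zero $w$ with $\|w-u\|\le\kappa\|y\|$.*

**Theorem 1** *Assume $(H_q)$ with $2\le q\le2N$. Let $F$ have a closed graph and let $T$ be metrically regular at $\bar z$. Fix $\theta>1$. At each stage take $\omega_j=0$ and any solution of (3) with*

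$$\|h_j\|\le\theta\operatorname{dist}\big(w_{j-1},(\Psi_j+F)^{-1}(0)\big).$$

*This rule is well defined and has order $q$ at $\bar z$.*

**Proof:** Fix a small $a$ with $2La\le\mu/2$, and the corresponding $b$. Assume $(I_{j-1})$, take $u$ from Proposition 2(i), and put $g=\Psi_j-\Phi$. Then

$$\|g'(x)\|\le L\|x-\bar z\|+O(\|z-\bar z\|).\tag{9}$$

For $z$ near $\bar z$, the map $g$ is therefore $\mu$-Lipschitz on $\mathbb B(\bar z,2a)$. By Proposition 2(i) we may also assume $\|u-\bar z\|\le a$ and $\|g(u)\|+\mu\|u-\bar z\|\le b$, so that $\|g(\bar z)\|\le b$.

Since $g(u)\in(g+T)(u)$, the map $g+T=\Psi_j+F$ has a zero within $\kappa\|g(u)\|=O(t^{q_j})$ of $u$. Its zero set is closed, so the rule can be obeyed. By (6), every admissible choice satisfies $\|h_j\|=O(t^{q_{j-1}})$. Proposition 2(ii) gives $(I_j)$, and Proposition 2(iii) ends the proof. $\square$

## 4 Convergence Analysis for the icHS Method

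Under metric subregularity the exact subproblems may have no solution. We then balance the residual against the length of the correction, as in Levenberg-Marquardt and LP-Newton methods [9,10]. The exponents come from Proposition 1. Put

$$\Delta_j=\inf\big\{\|\omega\|+\|h\|^{p_j/j}\ :\ 0\in\Psi_j(w_{j-1}+h)+\omega+F(w_{j-1}+h)\big\}.$$

The following is our main result.

**Theorem 2** *Assume $(H_q)$ with $2\le q\le2N$. Let $F$ have a closed graph and let $T$ be metrically subregular at $\bar z$. Fix $\theta>1$ and $K\ge0$. At each stage take any solution of (3) with*

$$\|\omega_j\|+\|h_j\|^{p_j/j}\le\theta\Delta_j+K\,d(z)^{q_j}.\tag{10}$$

*This rule is well defined and has order $q$ at $\bar z$. In particular, it has order $2N$ if $\Phi^{(2N-1)}$ is Lipschitz near $\bar z$.*

**Proof:** Assume $(I_{j-1})$. The number $\Delta_j$ is finite because the graph of $F$ is nonempty. If $\Delta_j>0$, then (10) can be satisfied because $\theta>1$. If $\Delta_j=0$, closedness of the graph shows that $(h_j,\omega_j)=(0,0)$ satisfies (3). So the rule can be obeyed.

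Take $u$ from Proposition 2(i). Since $0\in\Phi(u)+F(u)$, the pair

$$h=u-w_{j-1},\qquad\omega=\Phi(u)-\Psi_j(u)$$

is feasible in the definition of $\Delta_j$. By (6), $\Delta_j=O(t^{q_j})$. Hence (10) implies (7), and Proposition 2(ii) gives $(I_j)$. By induction $(I_N)$ holds, and Proposition 2(iii) applies. $\square$

With $K=0$, the rule requires no knowledge of $S$, of $q$, or of any regularity constant. The problem defining $\Delta_j$ uses no further evaluations of $\Phi$ or $\Phi'$. It is convex when $F$ has a convex graph, for example for systems of equations and inequalities. In general it may be nonconvex.

At a semistable solution the penalty can be omitted, and any local solution of (3) with a small perturbation will do. For exact solvability we use the following variant of Bonnans' hemistability [3].

$(L)$ *For every $\varepsilon>0$, the inclusion $0\in b+A(w-\bar z)+F(w)$ has a solution in $\mathbb B(\bar z,\varepsilon)$ whenever $(b,A)$ is close enough to $(\Phi(\bar z),\Phi'(\bar z))$ and $A$ is an affine combination of values of $\Phi'$.*

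**Theorem 3** *Assume $(H_q)$ with $2\le q\le2N$. Let $F$ be arbitrary, let $\bar z$ be semistable, and fix $K\ge0$. For every sufficiently small $\delta>0$, the rule*

$$\|w_j-z\|\le\delta,\qquad\|\omega_j\|\le K\big(\|w_j-z\|+\|z-\bar z\|\big)^{q_j}\qquad(1\le j\le N)\tag{11}$$

*has the following properties.*

(i) *It has order $q$ at $\bar z$, and the limit is $\bar z$.*

(ii) *If $(L)$ holds, it is well defined, and one can always take $\omega_j=0$.*

(iii) *Let $N\ge2$ and $q=2$. Suppose that $\Phi''$ exists near $\bar z$ and is continuous at $\bar z$, and put $s=\|w_N-z\|+\|z-\bar z\|$. If $\|\omega_N\|=o(s^2)$, then $\|z_{k+1}-\bar z\|=o(\|z_k-\bar z\|^2)$. If $\|\Phi''(x)-\Phi''(\bar z)\|=O(\|x-\bar z\|)$ and $\|\omega_N\|=O(s^3)$, the convergence is cubic.*

**Proof:** Near $\bar z$ we have $t=\|z-\bar z\|$, and $u=\bar z$ in Proposition 2(i). Choose $\delta$ so that $\Phi'$ is $L$-Lipschitz on $\mathbb B(\bar z,2\delta)$ and

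$$2\delta\le\min(1,c_1),\qquad 2\delta c_2(L+2^qK)\le\tfrac14.$$

Let $t\le\delta/2$.

(i) Assume $(I_{j-1})$ and put $e=\|w_j-\bar z\|\le2\delta$. By (6), (9) and the mean value inequality,

$$\|\Phi(w_j)-\Psi_j(w_j)\|\le O(t^{q_j})+\big(O(t)+Le\big)e.$$

By (11), $\|\omega_j\|\le K(e+2t)^{q_j}\le2^qKe^2+O(t^{q_j})$. Semistability now gives

$$e\le O(t^{q_j})+\big(O(t)+\tfrac14\big)e.$$

For small $t$ it follows that $e=O(t^{q_j})$. Consequently $\|h_j\|=O(t^{q_{j-1}})$ and $\|\omega_j\|=O(t^{q_j})$. Parts (ii) and (iii) of Proposition 2 prove the assertion.

(ii) By Proposition 2(i), $(\Psi_j(\bar z),A_{jj})$ tends to $(\Phi(\bar z),\Phi'(\bar z))$ as $z\to\bar z$, uniformly in the previous choices. Apply $(L)$ with $\varepsilon=\delta/2$.

(iii) By the proof of (i), $\|h_1\|=O(t)$, $\|h_l\|=O(t^2)$ for $l\ge2$, and $s=O(t)$. Apply (4) with $j=N$, taking for $P$ the Taylor polynomial of degree two of $\Phi$ at $\bar z$. The first term is $O(t^4)$. The second is $o(t^2)$ in the first case and $O(t^3)$ in the second. Both assertions follow from

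$$\|w_N-\bar z\|\le c_2\big(\|\Phi(w_N)-\Psi_N(w_N)\|+\|\omega_N\|\big).\qquad\square$$

Theorem 3 contains [1, Theorem 2]. Indeed, a step $\zeta=z_{k+1}-z_k$ of (2), with perturbation $\omega$, is an icHS iteration with $N=2$, $h_1=\zeta$, $h_2=0$ and

$$\omega_1=\omega+\tfrac12\big(\Phi'(z+\zeta)-\Phi'(z)\big)\zeta,$$

$$\omega_2=\omega+\tfrac14\big(\Phi'(z)+2\Phi'(z+\zeta)-3\Phi'(z+\tfrac23\zeta)\big)\zeta.$$

The last bracket vanishes when $\Phi'$ is affine. Under the hypotheses of [1], expanding $\Phi'$ at $\bar z$ therefore gives $\|\omega_1\|=O(s^2)$, together with $\|\omega_2\|=o(s^2)$ in the superquadratic case and $\|\omega_2\|=O(s^3)$ in the cubic case. Parts (i) and (iii) give convergence and the two rates. The iterates stay near $\bar z$, where the solvability assumption of [1] supplies each step.

As an application, consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\in\mathcal K=\{0\}^{n_1}\times\mathbb R_-^{n_2},$$

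with $f,G$ of class $C^{2N+1}$ on $\mathbb R^n$. Its KKT system is (1) with

$$\Phi(x,\lambda)=\big(\nabla f(x)+G'(x)^T\lambda,\,-G(x)\big),\qquad F(x,\lambda)=\{0\}\times N_{\mathcal K^\circ}(\lambda),$$

where $N_{\mathcal K^\circ}$ is the normal cone map of the polar cone. Suppose that the second order sufficient condition holds at a KKT pair $\bar z=(\bar x,\bar\lambda)$. Then $T$ is metrically subregular at $\bar z$ [18, Section 1.3]. Theorem 2 thus gives order $2N$ without a constraint qualification or strict complementarity.

If the strict Mangasarian-Fromovitz condition also holds, then $\bar z$ is semistable [3]. Every affine combination of values of $\Phi'$ has the form $\left(\begin{smallmatrix}H&D^T\\-D&0\end{smallmatrix}\right)$ with $H$ symmetric. The inclusion in $(L)$ is therefore the KKT system of

$$\text{minimize }\langle b_1-D^T\bar\lambda,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle\quad\text{subject to}\quad D\xi-b_2\in\mathcal K.$$

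For the unperturbed data, $\xi=0$ satisfies the Mangasarian-Fromovitz and second order sufficient conditions, with unique multiplier $\bar\lambda$. Under these conditions, nearby programs have local minimizers near $0$ with multipliers near $\bar\lambda$ [19]. So $(L)$ holds, and Theorem 3 gives order $2N$ with $N$ quadratic programs per iteration.

## 5 Optimality of the Order

We now take $X=Y=\mathbb R^n$ and $F\equiv\{0\}$.

**Definition 3** *A* method of type $(1,N)$ *receives a point $z$ and asks for one value of $\Phi$ and $N$ values of $\Phi'$, in any order. The kind and location of each query, and the output $\mathcal A(\Phi,z)$, are arbitrary functions of $z$ and of the answers already received.*

With a fixed selection of the corrections, cHS has this type. The definition excludes memory of earlier iterations. It also excludes implicit schemes such as (2), which need further evaluations to be solved.

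For scalar equations, the optimality of Brent's order goes back to Meersman [15] and Woźniakowski [16], as does the use of perturbations that the queries cannot detect. We give a direct proof that matches Definition 1 and requires no continuity of $\mathcal A$.

First let $n=1$. Let $\mathcal F$ be the set of $C^\infty$ functions $\varphi$ with $\sup|\varphi'-1|<\frac12$. Each has a unique zero $r(\varphi)$, and

$$\tfrac23|\varphi(x)|\le|x-r(\varphi)|\le2|\varphi(x)|.\tag{12}$$

We write $\|\cdot\|_k$ for the $C^k$ norm and $Q(\varphi,x)$ for the set of points queried by $\mathcal A$ when it is started at $x$.

**Proposition 3** *Let $\mathcal A$ be of type $(1,N)$, $\varphi\in\mathcal F$ and $x=r(\varphi)$. Let $Q$ be a finite set not containing $x$, let $k\ge1$ be an integer, and let $\varepsilon>0$. There is $\psi\in\mathcal F$, equal to $\varphi$ near $Q$ and with $\|\psi-\varphi\|_k\le\varepsilon$, whose zero $r$ lies outside $Q\cup Q(\psi,x)$ and satisfies*

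$$|\mathcal A(\psi,x)-r|>|x-r|^{2N+1/k}>0.\tag{13}$$

**Proof:** Take $x$ as the origin. Reduce $\varepsilon$ so that every smooth $\psi$ with $\|\psi-\varphi\|_k\le\varepsilon$ belongs to $\mathcal F$. Let $I\subset(-1,1)$ be an open interval containing $0$ and no other point of $Q\cup Q(\varphi,0)$. Fix $\chi_0,\dots,\chi_N\in C_c^\infty(I)$, equal to $1$ near $0$, whose derivatives have pairwise disjoint supports.

For each small $t>0$ we construct $\psi$ with the properties listed before (13), with $0<r\le2t$, and with $|\mathcal A(\psi,0)-r|\ge ct^{2N}$. Here and below, the constants are positive and independent of $t$. This gives (13) for small $t$.

Suppose first that the run on $\varphi$ asks for the value at a point other than $0$. For $r\in\{t,2t\}$, the function $\psi=\varphi-\varphi(r)\chi_0$ has zero $r$ and gives the same answers as $\varphi$. One of these two zeros is at distance at least $t/2$ from the common output, and we are done.

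Suppose now that the value is requested at $0$. Let $\Lambda$ be the monic Legendre polynomial of degree $N$ on $[0,1]$, with zeros $\eta_1,\dots,\eta_N\in(0,1)$. Put

$$\varphi_b(x)=\varphi(x)+(bx-t)\chi_0(x),\qquad0\le b\le\beta,$$

where $\beta>0$ is fixed so that $\|\varphi_b-\varphi\|_k\le\varepsilon/2$ for small $t$. By (12), $\tau=r(\varphi_b)$ lies in $[2t/3,2t]$. Let $y_1,\dots,y_N$ be the derivative queries in the run on $\varphi_b$. Set $\xi_i=y_i$ if $y_i\in I$, and $\xi_i=0$ otherwise.

We claim that $b$ can be chosen so that the value is still requested at $0$ and

$$\min_i|\xi_1/\tau-\eta_i|\ge c_0.\tag{14}$$

If the first query is a derivative, take $b=0$. The run then agrees with the run on $\varphi$ until the value is requested, and $\xi_1=0$.

If the first query is the value, its answer is $-t$ for every $b$, so $\xi_1$ does not depend on $b$. Since $r(\varphi_b)/t\to1/(\varphi'(0)+b)$ as $t\to0$, the zeros $r(\varphi_b)$ fill an interval of length at least $c't$. Those violating (14) form a set of measure at most $4c_0t\sum_i\eta_i^{-1}$. A small enough $c_0$ proves the claim.

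Put $\pi(s)=\prod_i(s-\xi_i/\tau)$, $R=\pi-\Lambda$ and $\nu=\|R\|_{L^2(0,1)}$. The roots of a monic polynomial depend continuously on its coefficients, so (14) implies $\nu\ge c''$. Since $\deg R<N$, orthogonality gives $\int_0^1\pi R=\nu^2$. Define

$$P(x)=\int_0^x\prod_{i=1}^N(s-\xi_i)\ \frac{\tau^{N-1}}{\nu}R(s/\tau)\,ds.$$

Its coefficients are bounded independently of $t$, because $|\xi_i|\le1$, $\tau\le1$, and $R/\nu$ has norm one and degree at most $N-1$. Moreover,

$$P(0)=0,\qquad P'(\xi_i)=0,\qquad P(\tau)=\nu\tau^{2N}.$$

Among the $N+1$ cutoffs there is one, $\chi$, whose derivative vanishes at every $y_i$. Then $g=\chi P$ satisfies $g(0)=0$ and $g'(y_i)=0$ for all $i$. It has bounded $C^k$ norm, and $g(\tau)=\nu\tau^{2N}$ for small $t$.

Fix $\beta'>0$ with $\beta'\|g\|_k\le\varepsilon/2$ for all small $t$. All the functions $\psi=\varphi_b+\lambda g$ with $0\le\lambda\le\beta'$ produce the same run. By (12), their zeros lie in $(0,2t]$ and fill an interval of length at least $\frac23\beta'\nu\tau^{2N}\ge3ct^{2N}$. We can therefore choose one at distance at least $ct^{2N}$ from the common output and outside the finite set $Q\cup Q(\varphi_b,0)$. $\square$

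**Theorem 4** *Let $n,N\ge1$ and let $\mathcal A$ be a method of type $(1,N)$ on $\mathbb R^n$. There are a $C^\infty$ map $\Phi$, with a unique zero $\bar z$ and $\Phi'(\bar z)$ invertible, and starting points $x_k\to\bar z$, $x_k\ne\bar z$, such that*

$$\frac{\|\mathcal A(\Phi,x_k)-\bar z\|}{\|x_k-\bar z\|^{p}}\longrightarrow\infty\qquad\text{for every }p>2N.$$

**Proof:** Let $n=1$. Start with $\varphi_1(x)=x$ and $Q_1=\emptyset$. Apply Proposition 3 to $\varphi_k$, $x_k=r(\varphi_k)$, $Q_k$, $k$ and $\varepsilon_k$ to obtain $\varphi_{k+1}$, and put $Q_{k+1}=Q_k\cup Q(\varphi_{k+1},x_k)$. The strict inequalities (13) persist when $r$ is moved by at most some $\rho_k>0$. We choose recursively

$$\varepsilon_k=2^{-k-1}\min(1,\rho_1,\dots,\rho_{k-1}).$$

The functions $\varphi_k$ converge with all their derivatives to a function $\Phi$ with $\frac12\le\Phi'\le\frac32$. By (12), its zero $\bar z$ satisfies

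$$|\bar z-r(\varphi_{k+1})|\le2\sum_{l>k}\varepsilon_l\le\rho_k,$$

and $x_k\to\bar z$. The functions $\Phi$ and $\varphi_{k+1}$ have the same values and derivatives on $Q_{k+1}$, so $\mathcal A(\Phi,x_k)=\mathcal A(\varphi_{k+1},x_k)$. Hence

$$|\mathcal A(\Phi,x_k)-\bar z|>|x_k-\bar z|^{2N+1/k}>0,$$

which proves the assertion for $n=1$.

For $n>1$, restrict $\mathcal A$ to maps $(\varphi(x^1),x^2,\dots,x^n)$ and to starting points on the first axis. The first coordinate of the output is then a scalar method of type $(1,N)$, to which the preceding case applies. $\square$
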